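# Asymptotically optimal tensor ring approximation of ridge functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine how well a tensor ring of fixed rank can approximate a ridge function $g(x_1+\dots+x_d)$ in high dimension. A ring of rank $r$ can have tensor train rank $r^2$, and for small $d$ ridge functions benefit from this gap. We prove that the benefit disappears as $d\to\infty$: the best uniform errors of rank-$r$ rings and rank-$r$ trains both converge to the error of the best exponential sum of order $r$. The proof replaces an arbitrary long ring by one whose cores do not depend on the site, with the same rank and almost the same error. Examples show that rings keep an advantage for symmetric functions of two counts, and save a power of the rank for three counts.

## 1 Introduction

A function $f:X^d\to\mathbb R$ of many variables has too many values to store, so one looks for an approximation with few parameters. A *tensor ring* (TR) of rank $r$ [15] is a function

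$$
F(x)=\operatorname{Tr}\big(H^1[x_1]H^2[x_2]\cdots H^d[x_d]\big),\qquad H^k[x_k]\in\mathbb R^{r\times r}. \tag{1}
$$

A *tensor train* (TT) of rank $r$ has the form $u^TH^1[x_1]\cdots H^d[x_d]v$. Every train is a ring of the same rank, whereas opening a ring into a train can raise the rank to $r^2$.

Khoo, Lu and Ying [8] construct rings from samples and obtain smaller ranks than those of trains computed by cross approximation. All three of their test functions are invariant under permutations of the variables (the transfer matrices in their Ising example commute). Two of them,

$$
(1+x_1^2+\dots+x_d^2)^{-1/2}\qquad\text{and}\qquad\Big(\frac{x_1+\dots+x_d}{d}\Big)^{-1}, \tag{2}
$$

are *ridge functions* $g(x_1+\dots+x_d)$, the first after a change of each variable. Such a function has no preferred cyclic order. We therefore ask whether the best ring for a ridge function is any better than the best train.

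### 1.1 Notations

We write $[m]=\{1,\dots,m\}$ and $\mathbb N_0=\{0,1,\dots\}$. All matrices are real, $E_{ij}$ is a matrix unit, and $\sigma_{\min}$ is the smallest singular value. The *oscillation* of a function on a finite set is its maximum minus its minimum. Let

$$
\mathcal E_r^{\rm TR}(f)=\inf_F\sup_{x\in X^d}|F(x)-f(x)|,
$$

where $F$ ranges over rings of rank $r$, and define $\mathcal E_r^{\rm TT}(f)$ likewise. We impose no bound, regularity or symmetry on the cores.

An *exponential sum of order $r$* is a function $h(s)=u^TB^sv$ on $\mathbb N_0$, or $h(s)=u^Te^{sB}v$ on $[0,\infty)$, with $B\in\mathbb R^{r\times r}$. Polynomial factors and conjugate pairs of exponents are thus allowed. By the Cayley–Hamilton theorem and the use of companion matrices, these are exactly the solutions of nontrivial linear recurrences, or differential equations, with constant coefficients and order at most $r$. We put

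$$
\mathcal E_r^{\exp}(g)=\inf_h\sup_s|h(s)-g(s)|,
$$

where $s$ ranges over the domain of $g$.

When $X=\{0,1,\dots,p\}$, we call $0$ the *blank* and write $\langle x\rangle$ for the word obtained by deleting the blanks from $x$. A function $g$ on words over $[p]$ defines $f_d(x)=g(\langle x\rangle)$ for every $d$. For $p=1$ a word is determined by its length, so $f_d$ is a ridge function. A *homogeneous ring* of rank $r$ is a function on words of the form

$$
G(w_1\cdots w_s)=\operatorname{Tr}\big(ZB[w_1]\cdots B[w_s]\big),\qquad Z,B[1],\dots,B[p]\in\mathbb R^{r\times r}. \tag{3}
$$

Then $G(\langle x\rangle)$ is a rank-$r$ ring for every $d$: take $B[0]=I$ and absorb $Z$ into the first core.

### 1.2 Previous approaches

Approximating $g$ by an exponential sum is the classical way to compress a ridge function [3]; see also [10] for explicit trains. Lower bounds usually come from the singular values of an unfolding matrix. Since the unfoldings of a ring can have rank $r^2$, these bounds leave room for a quadratic saving in rank. Compactness arguments are also obstructed, because the rings of a given rank do not form a closed set [9].

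For fixed $d$ the quadratic saving does occur. Extending a construction of Strassen [13], Vrana and Christandl [14] obtain sums of order $r^2$ separable terms as limits of rank-$r$ rings. Chang, Gesmundo and Zuiddam [4] bound the number of independent terms that can be obtained, and record that it stabilizes at $r$ as $d$ grows. In our setting this concerns zero error when $g$ is a sum of distinct exponentials. It does not determine the approximation error.

Florido-Llinàs et al. [7] show that matrix product states of low rank under all orderings have a product structure. They assume site-independent cores or a form of injectivity. The general method for making cores site-independent multiplies the rank by $d$ [11]. Representations of the form (3) are studied in [6].

Our proof draws on two other subjects. The idea that a blank symbol can make dependence on position useless comes from the Crane Beach problem in logic [2]. The alternative between growth and clustering in Section 2.2 is in the spirit of the subsequence theorems of Rosenthal and Pór (see [12]), and the nesting of hulls resembles the non-archimedean Tverberg theorem in [5]. None of these results is assumed below.

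### 1.3 Our contributions

1. For $f_d(x)=g(x_1+\dots+x_d)$ and every rank $r$, we prove that
$$
\lim_{d\to\infty}\mathcal E_r^{\rm TR}(f_d)=\lim_{d\to\infty}\mathcal E_r^{\rm TT}(f_d)=\mathcal E_r^{\exp}(g).
$$
This holds for arbitrary $g$ with discrete variables and for continuous $g$ on the unit cube (Proposition 2).
2. For every function with a blank symbol, symmetric or not, we show that the limiting TR error is that of homogeneous rings of the same rank (Corollary 1).
3. We show that the equality between rings and trains is special to one sum. It fails for permutation-invariant functions on three symbols, and on four symbols the ranks can differ by a power (Section 4.3).

The dimension required by our argument is explicit, but doubly exponential in a polynomial in $r$. In particular, we make no claim about the dimensions $d\le24$ tested in [8].

Section 2 constructs the homogeneous ring, and Section 3 applies it to ridge functions. Section 4 contains the examples and Section 5 concludes. Appendix A gives a weaker estimate at polynomial dimension under a conditioning assumption.

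## 2 Proposed construction

Our aim is to turn a long ring on $\{0,\dots,p\}^d$ into a homogeneous one by averaging its cores. Averaging over disjoint blocks of sites preserves the error, but different blocks usually give different averages. We make them agree exactly by allowing slightly negative weights.

For $K\ge1$, a *$K$-average* of points $y_i$ is a combination

$$
\sum_i\lambda_iy_i,\qquad\sum_i\lambda_i=1,\qquad\sum_i|\lambda_i|\le K.
$$

The construction has three steps. We change gauge so that all blank slices are the identity, find successive blocks of cores with a common average, and use this average as the homogeneous core.

### 2.1 Removing the blank slices

Suppose that every $H^k[0]$ in (1) is invertible. Put

$$
U_0=I,\qquad U_k=H^1[0]\cdots H^k[0],\qquad B_k[a]=U_{k-1}H^k[a]U_k^{-1},\qquad Z=U_d.
$$

Then $B_k[0]=I$ and $H^1[x_1]\cdots H^d[x_d]=B_1[x_1]\cdots B_d[x_d]Z$. If the nonblank entries of $x$ are $w_1,\dots,w_s$, at sites $k_1<\dots<k_s$, we obtain

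$$
F(x)=\operatorname{Tr}\big(ZB_{k_1}[w_1]\cdots B_{k_s}[w_s]\big). \tag{4}
$$

We regard $(B_k[1],\dots,B_k[p])$, for $k\in[d]$, as a sequence of points in $\mathbb R^{pr^2}$. Nothing is known about the sizes of these points.

### 2.2 Finding a common average

A *$K$-blocking* of a sequence $(y_i)$ is a sequence $c_1,\dots,c_T$ in which $c_j$ is a $K$-average of $(y_i)_{i\in I_j}$, for index sets $I_1<\dots<I_T$. Here $I<J$ means that every element of $I$ precedes every element of $J$. Subsequences are $1$-blockings, and a $K'$-blocking of a $K$-blocking is a $KK'$-blocking.

Throughout this subsection, $1/\theta$ is a positive integer. We first treat one linear functional.

**Lemma 1.** *Let $\varphi$ be a linear functional, and let $(y_i)$ be a sequence of at least $2\theta^{-2}TM$ points. Suppose that $\varphi$ is not constant on any $(1+2\theta)$-blocking of length $T$. Then there are two terms whose difference $\xi$ satisfies $\varphi(\xi)\ne0$, followed by $M$ terms on which the oscillation of $\varphi$ is at most $\theta|\varphi(\xi)|$.*

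*Proof.* Take $T$ consecutive runs, each of length $1+\theta^{-2}M$. Let $z_j$ be the first term of run $j$. Let $\rho_j$ be the oscillation of $\varphi$ on all terms up to and including $z_j$, and let $\omega_j$ be its oscillation on run $j$.

Suppose that $\rho_j\le\theta\omega_j$ for every $j$. Choose $y',y''$ in run $j$ with $\varphi(y'-y'')=\omega_j$. Since $|\varphi(y_1)-\varphi(z_j)|\le\theta\omega_j$, there is a number $\tau$ with $|\tau|\le\theta$ and

$$
\varphi\big(z_j+\tau(y'-y'')\big)=\varphi(y_1).
$$

These $T$ points form a $(1+2\theta)$-blocking on which $\varphi$ is constant, a contradiction.

Hence $\rho_j>\theta\omega_j$ for some $j$. The values of $\varphi$ on the last $\theta^{-2}M$ terms of this run lie in an interval of length $\rho_j/\theta$. Divide it into $\theta^{-2}$ intervals of length $\theta\rho_j$. One of them contains the values of $M$ terms. Take $\xi$ to be the difference of two terms realizing $\rho_j$. ∎

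Applying this lemma once per dimension controls all directions.

**Lemma 2.** *Suppose that no $(1+2\theta)$-blocking of length $T$ of a sequence in $\mathbb R^N$ lies in an affine hyperplane. Put $C=2\theta^{-2}T$. If the sequence has at least $2C^NM$ terms, then it has an initial segment $P$ and $M$ later terms, each of which is a $(1+2\theta)^N$-average of $P$.*

*Proof.* The hypothesis on blockings passes to subsequences. We construct subsequences $S_0\supset\dots\supset S_N$ with $|S_j|=C^{N-j}(M+1)$, starting from any $S_0$ of that size.

At step $j$, choose a nonzero functional $\varphi_j$ vanishing on the previously chosen vectors $\xi_1,\dots,\xi_{j-1}$. Lemma 1, applied to $S_{j-1}$, gives $S_j$ and a difference $\xi_j$ of two terms of $S_{j-1}$ that precede $S_j$. They satisfy $\varphi_j(\xi_j)\ne0$ and

$$
|\varphi_j(y-y')|\le\theta|\varphi_j(\xi_j)|\qquad(y,y'\in S_j). \tag{5}
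$$

The matrix $(\varphi_j(\xi_i))$ is triangular with nonzero diagonal, so $\xi_1,\dots,\xi_N$ is a basis.

Let $y'$ be the first term of $S_N$, and let $P$ consist of all terms up to and including $y'$. For any other term $y$ of $S_N$, write

$$
y=y'+\sum_{i=1}^N\tau_i\xi_i. \tag{6}
$$

When $i>j$, the vector $\xi_i$ is a difference of two terms of $S_j$. Applying $\varphi_j$ to (6) and using (5) therefore gives

$$
|\tau_j|\le\theta\Big(1+\sum_{i>j}|\tau_i|\Big).
$$

Downward induction on $j$ yields $1+\sum_i|\tau_i|\le(1+\theta)^N$. Each $\xi_i$ is a difference of terms of $P$. Thus (6) is an affine combination of $P$ whose coefficients have absolute sum at most

$$
1+2\big((1+\theta)^N-1\big)\le(1+2\theta)^N.\qquad∎
$$

**Lemma 3.** *Every sequence of at least $(4t/\theta^2)^{(Nt)^N}$ points in $\mathbb R^N$ has a constant $(1+2\theta)^N$-blocking of length $t$.*

*Proof.* Put $a=4\theta^{-2}$, $T_0=t$ and $T_N=(aT_{N-1})^{N(t-1)}$. We show by induction that $T_N$ points suffice. The case $N=0$ is immediate.

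If some $(1+2\theta)$-blocking of length $T=T_{N-1}$ lies in an affine hyperplane, apply the induction hypothesis in that hyperplane and compose the two blockings.

Otherwise Lemma 2 applies. Since $T_N\ge(2C^N)^{t-1}$, we can use it $t-1$ times, each time on the later terms retained by the previous application. This gives segments $P_1<\dots<P_{t-1}$ followed by one retained term $y$. This term is a $(1+2\theta)^N$-average of each $P_j$, and the last block consists of $y$ alone.

Finally, $aT_N\le(aT_{N-1})^{Nt}$, so $T_N\le(at)^{N!\,t^N}\le(at)^{(Nt)^N}$. ∎

### 2.3 Assembling the homogeneous ring

For positive integers $N,t$ and $0<\delta\le1$, define

$$
d_0(N,t,\delta)=(10Nt/\delta)^{3(Nt)^N}.
$$

**Proposition 1.** *Let $F$ be a rank-$r$ ring on $\{0,\dots,p\}^d$ with invertible blank slices, and let $d\ge d_0(pr^2,t,\delta)$. There is a homogeneous ring $G$ of rank $r$ such that, for every word $w$ of length at most $t$, the number $G(w)$ is a $(1+\delta)$-average of the values $F(x)$ with $\langle x\rangle=w$.*

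*Proof.* Put $N=pr^2$ and $\theta=1/\lceil4Nt/\delta\rceil$. Then

$$
4t/\theta^2\le(10Nt/\delta)^3,\qquad(1+2\theta)^{Nt}\le e^{\delta/2}\le1+\delta.
$$

Apply Lemma 3 to the points of Section 2.1. We obtain sets $I_1<\dots<I_t$, coefficients $\lambda_k$ and matrices $B[a]$ such that, for all $j\in[t]$ and $a\in[p]$,

$$
B[a]=\sum_{k\in I_j}\lambda_kB_k[a],\qquad\sum_{k\in I_j}\lambda_k=1,\qquad\sum_{k\in I_j}|\lambda_k|\le(1+2\theta)^N.
$$

Define $G$ by (3). For $s\le t$, expand the $j$-th factor using the block $I_j$:

$$
G(w_1\cdots w_s)=\sum_{k_1\in I_1,\dots,k_s\in I_s}\lambda_{k_1}\cdots\lambda_{k_s}\operatorname{Tr}\big(ZB_{k_1}[w_1]\cdots B_{k_s}[w_s]\big).
$$

Since $k_1<\dots<k_s$, each trace is a value $F(x)$ with $\langle x\rangle=w$, by (4). The coefficients sum to $1$ and have absolute sum at most $1+\delta$. ∎

For a function $g$ on words, let $\mathcal E_r^{\rm hom}(g,t)$ be the infimum of $\max_{|w|\le t}|G(w)-g(w)|$ over homogeneous rings of rank $r$.

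**Corollary 1.** *Let $f_d(x)=g(\langle x\rangle)$. If $d\ge d_0(pr^2,t,\delta)$, then*

$$
\frac{\mathcal E_r^{\rm hom}(g,t)}{1+\delta}\le\mathcal E_r^{\rm TR}(f_d)\le\mathcal E_r^{\rm hom}(g,d).
$$

*Consequently, $\lim_{d\to\infty}\mathcal E_r^{\rm TR}(f_d)=\sup_t\mathcal E_r^{\rm hom}(g,t)$.*

*Proof.* The upper bound holds because $G(\langle x\rangle)$ is a ring. For the lower bound, the domain is finite, so an arbitrarily small perturbation makes the blank slices invertible with an arbitrarily small change in error. By Proposition 1, $G(w)-g(w)$ is then a $(1+\delta)$-average of errors $F(x)-f_d(x)$. The limit follows because $t$ and $\delta$ are arbitrary. ∎

## 3 The limiting error for ridge functions

With one nonblank symbol, a homogeneous ring is a sequence $\operatorname{Tr}(ZB^s)$. By the Cayley–Hamilton theorem it satisfies a recurrence of order $r$, whatever the rank of $Z$. This is where the ring loses its advantage.

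**Proposition 2.** *Let $f_d(x)=g(x_1+\dots+x_d)$ on $X^d$, where either*

*(a) $X\subset\mathbb N_0$ is finite and contains $0$ and $1$, and $g:\mathbb N_0\to\mathbb R$ is arbitrary; or*

*(b) $X=[0,1]$ and $g:[0,\infty)\to\mathbb R$ is continuous.*

*Then, for every $r$ and $d$,*

$$
\mathcal E_r^{\rm TR}(f_d)\le\mathcal E_r^{\rm TT}(f_d)\le\mathcal E_r^{\exp}(g),
$$

*and the first two quantities converge to the third, in $[0,\infty]$, as $d\to\infty$.*

*Proof.* The inequalities follow by taking the cores $H^k[x]=B^x$ in case (a) and $H^k[x]=e^{xB}$ in case (b). Let $\mu=\liminf_d\mathcal E_r^{\rm TR}(f_d)$. We may assume that $\mu<\infty$, and it suffices to find an exponential sum $h$ of order $r$ with $\sup|h-g|\le\mu$.

*(a)* Restrict the rings to $\{0,1\}^d$. By Corollary 1, for every $t$ there is a sequence $h_t(s)=\operatorname{Tr}(ZB^s)$, with $Z$ and $B$ depending on $t$, such that

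$$
|h_t(s)-g(s)|\le\mu+1/t\qquad(0\le s\le t).
$$

The Cayley–Hamilton theorem gives a unit vector $c^{(t)}\in\mathbb R^{r+1}$ with

$$
\sum_{i=0}^rc_i^{(t)}h_t(s+i)=0\qquad(s\ge0).
$$

By a diagonal argument, there is a subsequence along which $c^{(t)}$ converges to a unit vector and $h_t$ converges pointwise to a sequence $h$. This limit satisfies a nontrivial recurrence of order at most $r$, and $\sup|h-g|\le\mu$.

*(b)* For each positive integer $q$, apply the preceding argument to the rings restricted to $\{0,1/q\}^d$. It gives an exponential sum $h_q$ of order $r$ on $\mathbb N_0$ with $|h_q(s)-g(s/q)|\le\mu$ for all $s$. Put

$$
u_q(y)=h_q(\lfloor qy\rfloor),\qquad D_qu(y)=q\big(u(y+1/q)-u(y)\big).
$$

The recurrence for $h_q$ can be written as $P_q(D_q)u_q=0$. Here $P_q$ is a polynomial of degree at most $r$, normalized to have a unit coefficient vector.

The functions $u_q(y)-g(\lfloor qy\rfloor/q)$ are bounded by $\mu$. Along a subsequence they converge weak-$*$ in $L^\infty(0,\infty)$ to a function $\zeta$ with $|\zeta|\le\mu$, and $P_q\to P\ne0$. Also, $g(\lfloor qy\rfloor/q)\to g(y)$ locally uniformly.

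Let $\psi\in C_c^\infty(0,\infty)$ and $D_q^*\psi(y)=q(\psi(y-1/q)-\psi(y))$. The functions $P_q(D_q^*)\psi$ are supported in a fixed compact set and converge uniformly to $P(-\partial)\psi$. Hence

$$
0=\int u_q\,P_q(D_q^*)\psi\ \longrightarrow\ \int(g+\zeta)\,P(-\partial)\psi.
$$

Thus $g+\zeta$ solves $P(\partial)u=0$ in the sense of distributions. It therefore agrees almost everywhere with a classical solution $h$, which is an exponential sum of order $r$. By continuity, $|h-g|\le\mu$ on $[0,\infty)$. ∎

At finite $d$, we obtain a lower bound from a Hankel matrix of size $r+1$. An unfolding argument would need size $r^2+1$.

**Corollary 2.** *Let $f(x)=g(x_1+\dots+x_d)$ on $\{0,1\}^d$, and let $\Gamma=(g(i+j))_{0\le i,j\le r}$. Then*

$$
\mathcal E_r^{\rm hom}(g,2r)\ge\frac{\sigma_{\min}(\Gamma)}{r+1}.
$$

*In particular, $\mathcal E_r^{\rm TR}(f)\ge\sigma_{\min}(\Gamma)/(2r+2)$ whenever $d\ge d_0(r^2,2r,1)$.*

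*Proof.* For $h(s)=\operatorname{Tr}(ZB^s)$, the recurrence makes $(h(i+j))_{0\le i,j\le r}$ singular. Its spectral distance from $\Gamma$ is thus at least $\sigma_{\min}(\Gamma)$, and at most $(r+1)\max_{s\le2r}|h(s)-g(s)|$. The second assertion follows from Corollary 1. ∎

## 4 Examples

### 4.1 Example 1: The two test functions

For the first function in (2), on $[0,1]^d$, substitute $y_k=x_k^2$. Proposition 2(b) shows that the best rank-$r$ ring error converges to $\mathcal E_r^{\exp}(g)$ for $g(s)=(1+s)^{-1/2}$. On the uniform grid $\{j/(n-1):0\le j<n\}$, part (a) applies with

$$
X=\{0,1,4,\dots,(n-1)^2\},\qquad g(s)=\big(1+s/(n-1)^2\big)^{-1/2}.
$$

In both cases, a one-dimensional approximation problem gives an asymptotically optimal ring.

The second function in (2) is considered in [8] on $\{1,2,3\}^d$; we denote it by $A_d$. Its profile $g$ changes with $d$, so Proposition 2 does not identify its limiting error. We can still bound the error independently of $d$. The Taylor polynomial of $1/y$ of degree $r-1$ at $y=2$ gives $\mathcal E_r^{\rm TT}(A_d)\le2^{-r}$.

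For a lower bound, let $1\le D\le d$ and $q=\lfloor d/D\rfloor$. Form $D$ consecutive groups of $q$ variables, give each group a common value in $\{1,2\}$, and set the remaining variables to $1$. Multiplying adjacent cores turns any rank-$r$ ring into one with $D$ binary variables. If $s$ groups have value $2$, the target equals

$$
g(s)=\frac a{a+s},\qquad a=d/q\in[D,2D].
$$

By the formula for the inverse of a Cauchy matrix, the entries of the inverse of $(1/(a+i+j))_{0\le i,j\le r}$ have absolute values

$$
\frac{\prod_{k=0}^r(a+i+k)(a+j+k)}{(a+i+j)\prod_{k\ne i}|i-k|\prod_{k\ne j}|j-k|}\le(a+2r)^{2r+1}.
$$

Corollary 2 therefore gives

$$
\mathcal E_r^{\rm hom}(g,2r)\ge\beta(D):=(r+1)^{-2}(2D+2r)^{-(2r+1)}. \tag{7}
$$

With $D=d_0(r^2,2r,1)$, we conclude that $\mathcal E_r^{\rm TR}(A_d)\ge\beta(D)/2$ for all $d\ge D$. Appendix A gives a much larger bound for well-conditioned rings.

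### 4.2 Example 2: Short rings

The limit $d\to\infty$ is necessary. For $d\ge2$, every sum of at most $r^2/(4(d-1))$ products of bounded univariate functions is a uniform limit of rank-$r$ rings. This is a version of the construction in [13, 14, 4], which we include for use in the next example.

Index the products $\prod_k\psi_{ab}^k(x_k)$ by integers

$$
0\le a<\lceil r/2\rceil,\qquad0\le b\le\lfloor r/2\rfloor/(d-1).
$$

There are at least $r^2/(4(d-1))$ such pairs. Number rows and columns from $0$ to $r-1$. For $k<d$, put $\varepsilon^{(d-1)b^2}\psi_{ab}^k(x)$ in position $(a+(k-1)b,\ a+kb)$ of $H^k[x]$. Put $\varepsilon^{-(d-1)^2b^2}\psi_{ab}^d(x)$ in position $(a+(d-1)b,\ a)$ of $H^d[x]$. Distinct pairs occupy distinct positions, and all other entries are zero.

A term of the trace with indices $y_0,\dots,y_{d-1}$ carries $\varepsilon$ to the power

$$
(d-1)\sum_{k=1}^{d-1}(y_k-y_{k-1})^2-(y_{d-1}-y_0)^2.
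$$

By the Cauchy–Schwarz inequality this is nonnegative. It vanishes exactly when the $y_k$ form an arithmetic progression, that is, when every site uses the same pair $(a,b)$. Letting $\varepsilon\to0$ proves the assertion.

For instance, take $X=[0,1]$ and $g(s)=\sum_{i=1}^me^{-is}$, with $r<m\le r^2/(4(d-1))$. The TR error is zero. The TT error is positive, because the kernel $g(x_1+x_2)$ has rank $m$.

### 4.3 Example 3: Functions of several counts

Permutation invariance alone does not imply equality of the limiting errors. We use the following observation. If an unfolding of $f$ contains an $m\times m$ permutation matrix, every train of rank less than $m$ has error at least $1/m$, since its corresponding submatrix is singular.

*Two or more counts.* Let $q\ge2$, and take as nonblank symbols the pairs $(i,j)$ of distinct elements of $[q]$. Let $g(w)=1$ if $w=(i,j)(j,i)$ for some $i\ne j$, and let $g(w)=0$ otherwise. Then $f_d$ is permutation-invariant. In (3), take the matrices of size $r=q+1$

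$$
B[(i,j)]=\varepsilon E_{ij},\qquad Z=\varepsilon^{-2}\operatorname{diag}(1,\dots,1,-q),\qquad0<\varepsilon<1.
$$

We have $G=g$ on words of length at most two, and $|G|\le\varepsilon$ on longer words. Hence $\mathcal E_r^{\rm TR}(f_d)=0$ for every $d$.

For $d\ge4$, consider the unfolding after two variables. Select the rows and columns given by the empty word, all single symbols, and the word $(1,2)(2,1)$. They form a permutation matrix of size

$$
m=q^2-q+2=r^2-3r+4.
$$

For $q=2$ there are only two nonblank symbols. Rank-three rings then have error zero, while rank-three trains have error at least $1/4$. For large $q$, the gap approaches the maximum possible one, $r$ against $r^2$.

*Three counts.* Let $g(w)=1$ if each of the symbols $1,2,3$ occurs exactly $k$ times, and let $g(w)=0$ otherwise. For $d\ge6k$, the unfolding after $3k$ variables contains a permutation matrix indexed by the count vectors in $\{0,\dots,k\}^3$. Trains therefore need rank at least $(k+1)^3$ for arbitrarily small error.

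Put $L=3k$. By Vandermonde interpolation, the indicator of $c=k$ on $\{0,\dots,L\}$ is a linear combination of the functions $z^c$, for $z\in[L+1]$. Apply this to the counts of the symbols $1$ and $2$. It follows that $g$, restricted to words of length $L$, is a sum of $(L+1)^2$ separable terms. By Example 2, it is a limit of rings with cores $H^1,\dots,H^L$ and rank $\rho=\lceil2(L+1)\sqrt L\rceil$.

Now use block matrices with blocks indexed by $0,\dots,L$. Let $B[a]$ have $H^j[a]$ in block $(j-1,j)$, and let $Z$ have the identity in block $(L,0)$, with zeros elsewhere. The resulting homogeneous ring reproduces the short ring on words of length $L$ and vanishes on all other words. Thus rings of rank

$$
(L+1)\rho=O(k^{5/2})
$$

achieve arbitrarily small error for every $d$.

## 5 Conclusion

In this paper, we have identified the limiting uniform error of tensor rings for ridge functions. At each fixed rank, neither closing the ring nor varying the cores from site to site improves on exponential sums as the dimension grows. Rings can still save rank when they are short, or when the function depends on several counts.

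Two questions remain. The dimension at which the advantage disappears is at least linear in $r$ by Example 2, and we do not know whether a polynomial dimension suffices in Corollary 2. We also do not know whether the ratio of train rank to ring rank can be unbounded for functions of exactly two counts.

## Appendix A. Polynomial dimension for well-conditioned rings

In this section we reduce the required dimension, at the price of a larger error factor and the following assumption.

**Assumption 1.** For $x\in\{0,1\}^d$, let $W(x)=H^1[x_1]\cdots H^d[x_d]$. The matrix $W(0)$ is invertible, and for some $\Lambda\ge2$,

$$
\|W(x)\|_F\le\Lambda\quad\text{for all }x,\qquad\|W(0)^{-1}\|_F\le\Lambda.
$$

The next lemma replaces Proposition 1. It uses a maximal determinant argument, as in the construction of barycentric spanners [1].

**Lemma 4.** *Let a rank-$r$ ring satisfy Assumption 1 and approximate $g(x_1+\dots+x_d)$ with uniform error $\mu$. Let $\nu=r^2+1$, $t\ge1$ and $0<\eta<1$. If*

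$$
d>t+t\nu\big((t+1)\log_2(4\nu\Lambda^3)+\log_2(1/\eta)\big), \tag{8}
$$

*then $\mathcal E_r^{\rm hom}(g,t)\le(2\nu)^t\mu+\eta$.*

*Proof.* In the notation of Section 2.1, let $B_S$ be the ordered product of the matrices $B_k[1]$ for $k\in S$. Then $Z=W(0)$ and $B_S=W(1_S)Z^{-1}$, so $\|B_S\|_F\le\Lambda^2$.

Put $\gamma=\eta(4\nu\Lambda^3)^{-t}$. For $1\le s\le t\le j\le d$, define the subset of $\mathbb R^\nu$

$$
V_{s,j}=\{(1,B_S):S\subset[j],\ |S|=s\}\cup\{(0,\gamma E_{ab}):a,b\in[r]\}.
$$

Let $\Delta_{s,j}$ be the largest absolute determinant of $\nu$ of its elements. It is nondecreasing in $j$ and at least $\gamma^\nu$. By Hadamard's inequality it is at most $(2\Lambda^2)^\nu$. The product $\prod_s\Delta_{s,j}$ can thus double at most $t\nu\log_2(2\Lambda^2/\gamma)$ times. By (8), some $j\in\{t,\dots,d-1\}$ satisfies

$$
\Delta_{s,j+1}\le2\Delta_{s,j}\qquad(1\le s\le t).
$$

Apply Cramer's rule to a basis attaining $\Delta_{s,j}$. It expresses every element of $V_{s,j+1}$ as a combination of $V_{s,j}$ whose coefficients have absolute sum at most $2\nu$.

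Set $B=B_{j+1}[1]$. We claim that, for $0\le s\le t$,

$$
B^s=Y_s+R_s,\qquad\|R_s\|_F\le\gamma s(2\nu\Lambda^2)^s,
$$

where $Y_s$ is a $(2\nu)^s$-average of the matrices $B_S$ with $S\subset[j]$ and $|S|=s$. For $s=0$, take $Y_0=I$. For the induction step, multiply on the right by $B$ and rewrite each $(1,B_{S\cup\{j+1\}})$ using $V_{s+1,j}$. The first coordinate ensures that the new product coefficients sum to one. The new remainder has norm at most $\Lambda^2\|R_s\|_F+\gamma(2\nu)^{s+1}$, which proves the claim.

By (4), $|\operatorname{Tr}(ZY_s)-g(s)|\le(2\nu)^s\mu$. Also, $|\operatorname{Tr}(ZR_s)|\le\Lambda\gamma t(2\nu\Lambda^2)^t\le\eta$. Adding the two bounds proves the lemma. ∎

We apply this to the function $A_d$ of Example 1, identifying the values $1,2$ with the symbols $0,1$.

**Proposition 3.** *There is an absolute constant $C$ such that, for $d\ge Cr^4\log_2(r\Lambda)$, every rank-$r$ ring satisfying Assumption 1 approximates $A_d$ with uniform error at least $(2r\log_2\Lambda)^{-Cr}$.*

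*Proof.* Group the variables as in Example 1, with $D=\lceil C_0r^4\log_2(r\Lambda)\rceil$. Assumption 1 is preserved. Take $t=2r$ and $\eta=\beta(D)/2$. The right side of (8) is $O(r^4(\log_2(r\Lambda)+\log_2D))$, which is less than $D$ for a sufficiently large absolute constant $C_0$. Lemma 4 and (7) now give

$$
\mu\ge\frac{\beta(D)}{2(2r^2+2)^{2r}}.
$$

Since $D$ is bounded by a fixed power of $2r\log_2\Lambda$, the assertion follows. ∎

Trains of rank $r$ achieve error $2^{-r}$ for $A_d$. Under the hypotheses of Proposition 3, a ring therefore saves at most a factor $O(\log(2r\log_2\Lambda))$ in rank.

## References

1. B. Awerbuch and R. Kleinberg, *Adaptive routing with end-to-end feedback: distributed learning and geometric approaches*, STOC 2004.
2. D. A. M. Barrington, N. Immerman, C. Lautemann, N. Schweikardt and D. Thérien, *First-order expressibility of languages with neutral letters or: the Crane Beach conjecture*, J. Comput. System Sci. 70 (2005).
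3. D. Braess and W. Hackbusch, *Approximation of $1/x$ by exponential sums in $[1,\infty)$*, IMA J. Numer. Anal. 25 (2005).
4. C.-Y. Chang, F. Gesmundo and J. Zuiddam, *Border subrank of higher order tensors and algebras*, arXiv:2604.19872.
5. A. Chernikov and A. Mennen, *Combinatorial properties of non-archimedean convex sets*, arXiv:2109.04591.
6. M. Florido-Llinàs, Á. M. Alhambra, D. Pérez-García and J. I. Cirac, *Uniform matrix product states with a boundary*, arXiv:2512.11968.
7. M. Florido-Llinàs, Á. M. Alhambra, R. Trivedi, N. Schuch, D. Pérez-García and J. I. Cirac, *The product structure of MPS-under-permutations*, arXiv:2410.19541.
8. Y. Khoo, J. Lu and L. Ying, *Efficient construction of tensor ring representations from sampling*, arXiv:1711.00954.
9. J. M. Landsberg, Y. Qi and K. Ye, *On the geometry of tensor network states*, Quantum Inf. Comput. 12 (2012).
10. I. V. Oseledets, *Constructive representation of functions in low-rank tensor formats*, Constr. Approx. 37 (2013).
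11. D. Pérez-García, F. Verstraete, M. M. Wolf and J. I. Cirac, *Matrix product state representations*, Quantum Inf. Comput. 7 (2007).
12. A. Pór, *Universality of vector sequences and universality of Tverberg partitions*, arXiv:1805.07197.
13. V. Strassen, *Relative bilinear complexity and matrix multiplication*, J. Reine Angew. Math. 375/376 (1987).
14. P. Vrana and M. Christandl, *Entanglement distillation from Greenberger–Horne–Zeilinger shares*, Comm. Math. Phys. 352 (2017).
15. Q. Zhao, G. Zhou, S. Xie, L. Zhang and A. Cichocki, *Tensor ring decomposition*, arXiv:1606.05535.
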